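# Short Proofs of Validity and Consistency for Robust Independence Tests of Synchronous Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamás, Bálint and Csáji test the independence of two stochastic linear systems by maximizing a permutation rank over a confidence region for the system parameters. This note gives short, self-contained proofs of their two main guarantees in full generality: the distribution-free bound on the type I error, and consistency. The first is read off from the random labels that the test already uses to break ties. The second follows from one deterministic inequality at a single parameter that prevents rejection. No lemma on exchangeable variables and no uniform convergence statement is needed. For autoregressive systems with integrable noises, the same argument shows that, under the alternative, the test almost surely errs only finitely often.

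**Index Terms:** independence tests, permutation tests, stochastic linear systems, nuisance parameters, consistency

## I. Introduction

Whether two dynamical systems are independent is a question about their noises, which cannot be observed when the system parameters are unknown. Tamás, Bálint and Csáji [1] therefore run a permutation test on the residuals of every parameter in a confidence region, and reject independence if all of these tests do. They bound the type I error at every sample size [1, Thm. 4] and show that the power tends to one [1, Thm. 5]. We reprove both results, as Theorems 2 and 3, from the definitions alone.

For i.i.d. pairs, the standard statistics are the Hilbert–Schmidt independence criterion (HSIC) [2] and distance covariance [3]. The associated permutation tests are studied in [4] and [5]. The latter proves consistency by comparing the observed and permuted statistics, following Hoeffding [6]. Maximization over a confidence set for a nuisance parameter goes back to Loh [7], Berger and Boos [8] and Silvapulle [9]; see Dufour [10] for Monte Carlo tests.

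The only earlier proofs of the two theorems known to us are those in [1]. We keep their union bound and their way of chaining the two Lipschitz assumptions, and remove the intermediate results.

- For validity, [1] asserts that the labelled samples are exchangeable and imports a rank lemma from [11]. We rank the shuffled samples *before* deciding which one is the observed sample. The rank is then a bijective image of a uniform label.
- For consistency, [1] derives limits in probability for the extrema of $m$ random functions over a random set, by passing through auxiliary balls. We note that a failure to reject is witnessed by *one* parameter and *one* permutation, and compare two numbers.

The change of variables in the first argument is standard in the exchangeability proofs of [12] and [13]. Placing the observed sample at a uniformly random position is an idea found in [14] and [13]. Here the tie-breaker supplies that position, so arbitrary ranking functions, ties and exactness are handled in one step.

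## II. Problem Setting

As in [1], consider the scalar discrete-time systems
$$
\begin{aligned}
Y_t&=G_1(q^{-1};\theta_*)U_t+H_1(q^{-1};\theta_*)E_t,\\
Z_t&=G_2(q^{-1};\gamma_*)V_t+H_2(q^{-1};\gamma_*)N_t,
\end{aligned}
$$
with inputs $U_t,V_t$, outputs $Y_t,Z_t$, noises $E_t,N_t$ and backshift operator $q^{-1}$. We keep the original numbering of the assumptions.

- **A1** *The true parameters $\theta_*,\gamma_*$ lie in the finite-dimensional parameter sets $\Theta,\Gamma$.*
- **A2** *The four transfer functions are causal, rational and of known orders.*
- **A3** *Both noise filters are invertible at every parameter.*
- **A4** *All signals vanish for $t\le0$.*
- **A5** *The pairs $(E_t,N_t)$, $t\ge1$, are i.i.d. copies of $(E,N)$.*
- **A6** *The inputs are independent of the noises.*

By A6 we may condition on the inputs and regard them as fixed. The null hypothesis $\mathsf H_0$ says that $E$ and $N$ are independent, and $\mathsf H_1$ is its negation.

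For a candidate $\eta=(\theta,\gamma)$, the residuals are
$$
\begin{aligned}
E_t(\theta)&\doteq H_1^{-1}(q^{-1};\theta)\big(Y_t-G_1(q^{-1};\theta)U_t\big),\\
N_t(\gamma)&\doteq H_2^{-1}(q^{-1};\gamma)\big(Z_t-G_2(q^{-1};\gamma)V_t\big).
\end{aligned}
$$
At $\eta_*\doteq(\theta_*,\gamma_*)$ they equal the noises. This is all that we need from A1–A4.

## III. Permutation Tests with Known Parameters

### A. Resampling

Write $[n]\doteq\{1,\dots,n\}$, $\mathbf E\doteq(E_t)_{t\in[n]}$ and $\mathbf N\doteq(N_t)_{t\in[n]}$. For a permutation $\pi$ of $[n]$, let $\mathbf N\circ\pi\doteq(N_{\pi(t)})_{t\in[n]}$.

Fix $m\ge2$; for $m=1$ all the theorems are trivial. Let $\pi_0$ be the identity, let $\pi_1,\dots,\pi_{m-1}$ be uniform permutations of $[n]$, and let $\sigma$ be a uniform permutation of $\{0,\dots,m-1\}$. These are independent of one another and of the data. The $j$th sample and its labelled version are
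$$
\mathcal D_j\doteq(\mathbf E,\mathbf N\circ\pi_j),\qquad
\mathcal D_j^\sigma\doteq(\mathbf E,\mathbf N\circ\pi_j,\sigma(j)).\tag{1}
$$

**Definition 1.** *A ranking function $\psi$ measurably assigns a number in $[m]$, the rank of the first entry, to each list of $m$ samples with distinct labels. This number does not depend on the order of the other entries. Different entries of a list receive different ranks when placed first.*

Every ranking function in the sense of [1] has these properties.

### B. Exact Coverage

**Theorem 1.** *Under A5 and $\mathsf H_0$, the rank $\psi(\mathcal D_0^\sigma,\dots,\mathcal D_{m-1}^\sigma)$ is uniform on $[m]$, for every ranking function $\psi$.*

*Proof.* Draw i.i.d. uniform permutations $\tau_0,\dots,\tau_{m-1}$ of $[n]$, independently of the noises and of $\sigma$. Let $b(s)$ be the rank of $\xi_s\doteq(\mathbf E,\mathbf N\circ\tau_s,s)$ among $\xi_0,\dots,\xi_{m-1}$. Then $b$ is a bijection onto $[m]$ and is independent of $\sigma$, so $b(\sigma(0))$ is uniform.

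Now declare $\xi_{\sigma(0)}$ to be the observed sample, by setting
$$
\mathbf N'\doteq\mathbf N\circ\tau_{\sigma(0)},\qquad
\pi'_j\doteq\tau_{\sigma(0)}^{-1}\circ\tau_{\sigma(j)}.
$$
Given $\sigma$ and $\tau_{\sigma(0)}$, the pair $(\mathbf E,\mathbf N')$ has the law of $(\mathbf E,\mathbf N)$ by A5 and $\mathsf H_0$, while $\pi'_1,\dots,\pi'_{m-1}$ are i.i.d. uniform and independent of it. Hence $(\mathbf E,\mathbf N',\pi',\sigma)$ has the law of $(\mathbf E,\mathbf N,\pi,\sigma)$. Applied to the primed variables, (1) produces the list $\xi_{\sigma(0)},\dots,\xi_{\sigma(m-1)}$, whose first entry has rank $b(\sigma(0))$. ∎

## IV. Robust Independence Tests

### A. Finite Sample Validity

Let $\widehat\Theta_n$ and $\widehat\Gamma_n$ be confidence sets with
$$
\mathbb P(\theta_*\notin\widehat\Theta_n)\le\beta,\qquad
\mathbb P(\gamma_*\notin\widehat\Gamma_n)\le\beta.\tag{2}
$$
They may be built from the same data as the test. Using the residuals at $\eta$ in place of the noises in (1) gives samples $\mathcal D_j(\eta)$ and a rank $\psi(\eta)$. For a chosen $r\in[m]$, the test of [1] rejects $\mathsf H_0$ on the event
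$$
R_n\doteq\Big\{\max_{\eta\in\widehat\Theta_n\times\widehat\Gamma_n}\psi(\eta)\le r\Big\}.
$$
As in [1], $R_n$ is understood to be measurable. The maximum over an empty set is zero.

**Theorem 2** ([1, Thm. 4]). *Assume A1–A6, (2) and $\mathsf H_0$. For every $n$ and every ranking function,*
$$
\mathbb P(R_n)\le\frac rm+2\beta.
$$

*Proof.* Rejection implies $\psi(\eta_*)\le r$, or $\theta_*\notin\widehat\Theta_n$, or $\gamma_*\notin\widehat\Gamma_n$. By Theorem 1 and (2), these events have probabilities at most $r/m$, $\beta$ and $\beta$. ∎

### B. Ranking by a Dependence Measure

Let $\Delta$ be a *characteristic* dependence measure, meaning that $\Delta(E,N)=0$ exactly when $E$ and $N$ are independent. Given an estimator $\widehat\Delta$, put $\widehat\Delta_n^{(j)}(\eta)\doteq|\widehat\Delta(\mathcal D_j(\eta))|$. From now on the test uses
$$
\psi_\Delta(\eta)\doteq1+\#\big\{j\in[m-1]:\widehat\Delta_n^{(0)}(\eta)\prec_\sigma\widehat\Delta_n^{(j)}(\eta)\big\},
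$$
where $\prec_\sigma$ is the usual order with ties decided by the labels. This orders the labelled samples strictly, so $\psi_\Delta$ is a ranking function.

### C. Consistency of the Robust Test

For a sequence $W$, let $\|W\|_c\doteq\sup_n\frac1n\sum_{t=1}^n|W_t|$. Denote the parameter error and the residual error by
$$
\begin{aligned}
d(\eta)&\doteq\|\theta-\theta_*\|+\|\gamma-\gamma_*\|,\\
e(\eta)&\doteq\|E(\theta)-E(\theta_*)\|_c+\|N(\gamma)-N(\gamma_*)\|_c.
\end{aligned}
$$
In this notation the remaining assumptions of [1] read as follows.

- **A7** *$\Delta$ is characteristic, $\widehat\Delta_n^{(0)}(\eta_*)\to|\Delta(E,N)|$ in probability, and $\widehat\Delta_n^{(j)}(\eta_*)\to0$ in probability for $j\in[m-1]$.*
- **A8** *The input and noise sequences a.s. have finite $\|\cdot\|_c$ norms.*
- **A9** *Almost surely, there are $K,\varepsilon_1>0$ such that $e(\eta)\le K\,d(\eta)$ whenever $d(\eta)<\varepsilon_1$.*
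- **A10** *For each $\varepsilon>0$, almost surely, $\widehat\Theta_n$ and $\widehat\Gamma_n$ lie within distance $\varepsilon$ of $\theta_*$ and $\gamma_*$ for all large $n$.*
- **A11** *Almost surely, there are $C,\varepsilon_2>0$ such that $|\widehat\Delta(\mathcal D_j(\eta))-\widehat\Delta(\mathcal D_j(\eta_*))|\le C\,e(\eta)$ for all $n$ and $j$ whenever $d(\eta)<\varepsilon_2$.*

We allow all four constants to depend on the outcome, and we do not use A8. Let $\rho_n$ be the supremum of $d$ over $\widehat\Theta_n\times\widehat\Gamma_n$, or zero if this set is empty. Taking $\varepsilon=1,\frac12,\frac13,\dots$ in A10 shows that $\rho_n\to0$ almost surely.

**Theorem 3** (contains [1, Thm. 5]). *Assume A1–A7, A9–A11 and $\mathsf H_1$. Then $\mathbb P(R_n)\to1$ for every $r\ge1$. If the limits in A7 hold almost surely, then almost surely the test rejects for all large $n$.*

*Proof.* By A7, the margin at the true parameter,
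$$
M_n\doteq\widehat\Delta_n^{(0)}(\eta_*)-\max_{j\in[m-1]}\widehat\Delta_n^{(j)}(\eta_*),
$$
tends in probability to $\kappa\doteq|\Delta(E,N)|>0$.

Suppose that the test does not reject. Then $\widehat\Delta_n^{(0)}(\eta)\le\widehat\Delta_n^{(j)}(\eta)$ for some $j\in[m-1]$ and some $\eta$ with $d(\eta)\le\rho_n$. Once $\rho_n<\min(\varepsilon_1,\varepsilon_2)$, replacing $\eta$ by $\eta_*$ moves each side by at most $CK\rho_n$, by A9 and A11. Hence
$$
M_n\le2CK\rho_n.\tag{3}
$$
The right side tends to zero a.s., so almost surely only finitely many of the events $F_n\doteq R_n^c\cap\{M_n>\kappa/2\}$ occur. In particular $\mathbb P(F_n)\to0$, and
$$
\mathbb P(R_n^c)\le\mathbb P(F_n)+\mathbb P(M_n\le\kappa/2)\to0.
$$
If the limits in A7 hold a.s., then $\{M_n\le\kappa/2\}$ also occurs only finitely often a.s., and therefore so does $R_n^c$. ∎

Inequality (3) is applied outcome by outcome. The witness $\eta$, the radius $\rho_n$ and the constants therefore need not be measurable.

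## V. Illustrative Example: AR(1) Systems

The main proofs are now complete, and this section is not needed for them. It shows that checking the assumptions is also short: one inequality yields A11 and both limits in A7, for HSIC and distance covariance at once. In [1], the limits in A7 for HSIC are taken from [4] and [5].

### A. A Lipschitz Bound for Dependence Measures

Let $k,\ell:\mathbb R^2\to\mathbb R$ be symmetric and Lipschitz in each variable. Rescaling does not affect the ranks, so we take the Lipschitz constants to be one. For an integrable pair $(X,W)$ with i.i.d. copies $(X_i,W_i)$, define
$$
\begin{aligned}
A&\doteq k(X_1,X_2)-k(X_2,X_3)+k(X_3,X_4)-k(X_4,X_1),\\
B&\doteq\ell(W_1,W_2)-\ell(W_2,W_3)+\ell(W_3,W_4)-\ell(W_4,W_1),
\end{aligned}
$$
and $\Delta(X,W)\doteq\frac14\mathbb E[AB]$. Expanding the product gives
$$
\mathbb E[k(X_1,X_2)\ell(W_1,W_2)]+\mathbb E[k(X_1,X_2)]\,\mathbb E[\ell(W_1,W_2)]-2\,\mathbb E[k(X_1,X_2)\ell(W_1,W_3)]
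$$
whenever these terms are finite. Thus $\Delta$ is HSIC for positive definite kernels, and squared distance covariance for $k(x,y)=\ell(x,y)=|x-y|$. In the latter case it is known to be characteristic on integrable pairs [3], [16, Thm. 6.6]. Let $\widehat\Delta$ be $\Delta$ evaluated at the empirical distribution.

The bound on $B$ in the next proof comes from Lyons [15] and Janson [16, (3.7)], who use it to study distance covariance under first moments. A related Lipschitz estimate for empirical HSIC appears in [17].

**Lemma 1.** *For integrable $X,X',W,W'$ on one probability space, $\Delta$ is well defined and*
$$
|\Delta(X,W)-\Delta(X',W')|\le8\,\mathbb E|X-X'|\,\mathbb E|W|+8\,\mathbb E|X'|\,\mathbb E|W-W'|.\tag{4}
$$

*Proof.* Take four i.i.d. copies of $(X,X',W)$, and form $A'$ from $X'$ as $A$ is formed from $X$. The Lipschitz property gives
$$
|A-A'|\le2\sum_{i=1}^4|X_i-X_i'|,\qquad
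|B|\le2\min\big(|W_1-W_3|,\,|W_2-W_4|\big).
$$
For each $i$, one of the two bounds on $|B|$ is independent of the $i$th copy, and its mean is at most $4\,\mathbb E|W|$. Therefore
$$
\mathbb E|(A-A')B|\le32\,\mathbb E|X-X'|\,\mathbb E|W|.
$$
The choice $X'=0$ has $A'=0$, so $AB$ is integrable. General $X'$ gives the first term of (4). Replacing $W$ by $W'$ in the same way gives the second. ∎

### B. Strong Consistency

Consider $Y_t=\theta_*Y_{t-1}+E_t$ and $Z_t=\gamma_*Z_{t-1}+N_t$ with $|\theta_*|,|\gamma_*|<1$.

**Theorem 4.** *Assume A1–A6 and $\mathbb E|E|+\mathbb E|N|<\infty$, and let the measure $\Delta$ above be characteristic. Then A9 and A11 hold, and A7 holds with almost sure limits. Consequently, under $\mathsf H_1$ and for any confidence sets satisfying A10, the test almost surely rejects for all large $n$.*

*Proof.* By the strong law of large numbers, $S\doteq\|E(\theta_*)\|_c+\|N(\gamma_*)\|_c$ is a.s. finite.

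*A9.* Since $Y_t=\sum_{s=0}^{t-1}\theta_*^sE_{t-s}$, we have $\|Y\|_c\le S/(1-|\theta_*|)$. Moreover, $E_t(\theta)-E_t=(\theta_*-\theta)Y_{t-1}$. The second system is treated in the same way, so $K=1+\|Y\|_c+\|Z\|_c$ works with any $\varepsilon_1$.

*A11.* Fix the data and apply (4) to $(E_t,N_{\pi_j(t)})$ and $(E_t(\theta),N_{\pi_j(t)}(\gamma))$, with $t$ uniform on $[n]$. The averages on the right of (4) are unaffected by $\pi_j$. So $C=8(S+K)$ works with $\varepsilon_2=1$.

*A7.* First let $E$ and $N$ take finitely many values. Then $\widehat\Delta$ is a fixed polynomial in the relative frequencies of the pairs of values, and the strong law settles the case $j=0$.

For $j\ge1$, given the noises, the count of each pair in $\mathcal D_j$ is hypergeometric. Its mean is $n$ times the product of the two marginal frequencies. A hypergeometric variable with at most $n$ draws deviates from its mean by $n\varepsilon$ or more with probability at most $2\exp(-2n\varepsilon^2)$ [18, Sec. 6]. By the Borel–Cantelli lemma and the strong law, the frequencies converge a.s. to the product of the marginal laws. There $\Delta=0$, because $A$ and $B$ are independent and centred.

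In general, fix $\varepsilon>0$ and choose a finite-valued rounding map $f$ with
$$
|f(x)|\le|x|,\qquad \mathbb E|E-f(E)|\le\varepsilon,\qquad \mathbb E|N-f(N)|\le\varepsilon.
$$
By (4), rounding both noises changes $\Delta(E,N)$ by at most $8\varepsilon(\mathbb E|E|+\mathbb E|N|)$. By (4) and the strong law, the same number a.s. bounds the upper limit of the change in each $\widehat\Delta(\mathcal D_j)$. Letting $\varepsilon\to0$ along a sequence proves A7 with almost sure limits.

The last claim now follows from Theorem 3. ∎

Outcome-dependent constants cannot be avoided even in this example. The average over $t=1,2$ in A9 forces $K\ge|E_1|/2$, which is unbounded for Gaussian noise.

## VI. Conclusion

We reproved the validity and the consistency of the robust independence test of [1] in their original generality, without appealing to any earlier result on ranks or permutation tests. Validity holds because the rank at the true parameter is distributed as a bijective image of a uniform label. Consistency holds because a failure to reject bounds the true margin by a multiple of the radius of the confidence region. For stable AR(1) systems with integrable noises and uniformly consistent confidence sets, this gives almost sure consistency, both for distance covariance and for characteristic HSIC with Lipschitz kernels.
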